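# Coverage accuracy in three-class ROC analysis: a uniform rate for the empirical likelihood approach

Claude

*Autonomous unpublished manuscript*

## Summary

The empirical likelihood yields confidence regions for the three true class fractions of a diagnostic test, calibrated by a $\chi^2_3$ limit. We bound the error of this calibration. If $s$ is the smallest of the three binomial variances involved, the coverage error is $O(s^{-7/9+\varepsilon})$, uniformly over confidence levels, thresholds, distributions and sample sizes. The exponent $7/9$ exceeds the value $19/25$ known for multinomial likelihood ratios with three degrees of freedom. It also exceeds the value $243/316$ that corresponds to the best lattice point estimate for general convex bodies. When the class sizes are random, as in a cohort of $n$ subjects, we show that the error is $n^{-1+o(1)}$. The main tool is a new exponential sum estimate, which also improves the lattice point remainder for general axis-parallel ellipsoids in three dimensions.

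*Key words*: Coverage error; Diagnostic test; Exponential sums; Lattice points; ROC surface; Wilks' theorem.

## 1. Introduction

A confidence region calibrated by a limit law is only as reliable as the approximation behind it. For regions based on the empirical likelihood (EL; see Owen, 2001), the coverage error is usually of order $1/n$. The standard proofs require Cramér's condition, which fails when the estimating functions are indicators. This is the case in receiver operating characteristic (ROC) analysis.

Consider a test whose results in three ordered disease classes have distribution functions $F_1,F_2,F_3$. At thresholds $t_1<t_2$, its true class fractions (TCFs) are
$$\theta_1=F_1(t_1),\qquad \theta_2=F_2(t_2)-F_2(t_1),\qquad \theta_3=1-F_3(t_2).$$
To, Adimari and Chiogna (2023) introduced a three-sample EL statistic for this triplet. Their main result, Theorem 2.1 of that paper, is that the statistic converges in law to $\chi^2_3$ when distributions and thresholds are fixed and all sample sizes grow. No rate is given.

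Since Esseen (1945) and Yarnold (1972), rates for statistics of this kind have been tied to counting integer points in convex sets. With three degrees of freedom, a counting error $O(R^{\beta})$ for bodies of size $R$ corresponds to a rate $n^{-(3-\beta)/2}$. For one multinomial sample with fixed cell probabilities, Ulyanov and Zubov (2009) obtained $n^{-3/4}$ for the likelihood ratio and related statistics, and Assylbekov (2010) improved this to $n^{-19/25}$. To our knowledge, the best counting exponent for general smooth convex bodies of positive curvature in $\mathbb R^3$ is that of Guo (2012). The table compares these exponents with ours, ignoring factors $n^\varepsilon$.

| Counting estimate | $\beta$ | Corresponding rate exponent |
|---|---|---|
| Hlawka (1950), used by Ulyanov and Zubov | $3/2$ | $3/4=0.750$ |
| Krätzel and Nowak (1991), used by Assylbekov | $37/25$ | $19/25=0.760$ |
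| Guo (2012) | $231/158$ | $243/316\approx0.769$ |
| This paper, for three independent samples | $13/9$ | $7/9\approx0.778$ |

Smaller values of $\beta$ are known for bodies of revolution (Chamizo, 1998), rational ellipsoids (Chamizo *and others*, 2009) and the sphere (Bellotti and Kerr, 2026). They do not apply here, because the EL acceptance region is skewed and has three unrelated axes. The rate $1/n$ is known for Pearson's statistic with at least five degrees of freedom (Götze and Ulyanov, 2003), and for expectations of smooth test functions (Gaunt, 2022). Neither result gives that rate for coverage probabilities in dimension three.

This paper goes beyond the estimates for general convex bodies by using the independence of the three samples. The resulting bound needs no balance between sample sizes and allows the TCFs to approach 0 or 1. Section 2 states the results, Section 3 gives an illustration, and Section 4 discusses a consequence and the remaining gap. All proofs are in the Supplementary Materials that follow the main text.

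## 2. The results

### 2.1 Accuracy of confidence regions for triplets of TCFs

Take independent random samples of sizes $n_1,n_2,n_3$ from the three classes, and let $X_d$ be the number of correctly classified subjects in class $d$. The $X_d$ are independent $\mathrm{Bin}(n_d,\theta_d)$ variables. With $\widehat\theta_d=X_d/n_d$, the statistic of To *and others* (2023) is
$$\ell=\ell(\theta_1,\theta_2,\theta_3)=2\sum_{d=1}^3n_d\left\{\widehat\theta_d\log\frac{\widehat\theta_d}{\theta_d}+(1-\widehat\theta_d)\log\frac{1-\widehat\theta_d}{1-\theta_d}\right\}.$$
Let $G$ be the $\chi^2_3$ distribution function. With $\ell$ evaluated at the true TCFs, define
$$s=\min_d n_d\theta_d(1-\theta_d),\qquad \Delta=\sup_{x}\,\bigl|\Pr(\ell\le x)-G(x)\bigr|.$$
We use $0\log0=0$. The original definition sets $\ell=+\infty$ on an event where some $\widehat\theta_d$ is 0 or 1. That event has probability at most $6e^{-s}$, so both theorems below hold under either convention.

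**Theorem 2.1.** *For every $\varepsilon\in(0,7/9)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that*
$$\Delta\le C_\varepsilon\,s^{-7/9+\varepsilon}$$
*for all distributions, all sample sizes and all thresholds with TCFs in $(0,1)$. Moreover, there are absolute constants $c,s_0>0$ such that $\Delta\ge c/(s\log s)$ whenever $s\ge s_0$.*

The proof occupies Sections A–C of the Supplementary Materials. For fixed TCFs, $s\to\infty$ exactly when $\min_dn_d\to\infty$, so the theorem contains the original limit theorem. It also shows that the region
$$\mathcal R_\alpha=\{(\theta_1,\theta_2,\theta_3):\ell(\theta_1,\theta_2,\theta_3)\le\chi^2_{3,1-\alpha}\}$$
has coverage within $C_\varepsilon s^{-7/9+\varepsilon}$ of $1-\alpha$, for every $\alpha$.

In the proof, Poisson summation turns the coverage error into an oscillating sum over a rectangular lattice. On a short segment parallel to one axis, the modulus of this sum depends on the other two coordinates essentially through a single real parameter. A sixth moment bound shows that large values are rare as this parameter varies. A spacing bound shows that lattice points cannot cluster on those rare values.

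### 2.2 Accuracy under cohort sampling

In a cohort or cross-sectional study, only the total sample size $n$ is fixed. The vector $(n_1,n_2,n_3)$ is multinomial with class prevalences $\pi_1,\pi_2,\pi_3$, and conditionally on it the data are as above. An empty class contributes zero to $\ell$. Let $\overline\Delta_n$ be defined like $\Delta$, using the unconditional law of $\ell$.

**Theorem 2.2.** *Let $a>0$, and suppose that $\pi_d\ge a$ and $a\le\theta_d\le1-a$ for all $d$. For every $\varepsilon>0$ and all $n\ge n_0(a)$,*
$$\frac{c_a}{n\log n}\le\overline\Delta_n\le C_{a,\varepsilon}\,n^{-1+\varepsilon}.$$

Section D of the Supplementary Materials gives the proof. In this design the exponent is therefore exactly 1, at every parameter value.

## 3. An illustrative example

Theorem 2.1 identifies $s$, rather than $\min_dn_d$, as the effective sample size. Table 2 of To *and others* (2023) illustrates the distinction for nominal 95% regions with equal class sizes.

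With all TCFs equal to 0.9 and $n_d=30$, we have $s=2.7$, and the reported coverage is 0.859. Much of this loss comes from the event that some $\widehat\theta_d$ equals 1, which has probability about 0.12. Raising $n_d$ to 50 gives $s=4.5$ and coverage 0.945. Keeping $n_d=30$ and lowering the TCFs to 0.8 gives $s=4.8$ and a similar coverage, 0.939. Our constants are not explicit, so these figures illustrate the role of $s$ but do not test the exponent.

## 4. Discussion

We have replaced a pointwise limit theorem by a uniform error bound, and found the exact exponent under cohort sampling. Two further points deserve comment.

**Lattice points in ellipsoids.** The estimate behind Theorem 2.1 lowers Guo's exponent for all axis-parallel ellipsoids, with no arithmetic condition on the axes or the centre. The following consequence is proved in Section E of the Supplementary Materials.

**Corollary 4.1.** *Fix $a_1,a_2,a_3>0$ and $\varepsilon>0$. Uniformly in $c\in\mathbb R^3$, as $R\to\infty$,*
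$$\#\Bigl\{k\in\mathbb Z^3:\sum_j(k_j-c_j)^2/a_j^2\le R^2\Bigr\}=\tfrac{4\pi}{3}a_1a_2a_3R^3+O(R^{13/9+\varepsilon}).$$

**The exponent for fixed class sizes.** We do not claim that $7/9$ is optimal. Theorem 2.1 places the best uniform exponent in $[7/9,1]$. With equal class sizes and all TCFs equal to $1/2$, the acceptance region is very nearly a ball, so closing the gap appears to be tied to the open Gauss sphere problem. Our argument needs a rectangular frequency lattice and does not cover a single multinomial sample with four cells. Rates for estimated thresholds and for the volume under the ROC surface are also left open.

## Supplementary Materials

Write $e(y)=\exp(2\pi iy)$ and $\widehat g(\xi)=\int g(u)e(-\xi\cdot u)\,du$, and let $\|y\|$ be the distance from $y$ to $\mathbb Z$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants. The relation $A\lessapprox B$ means $A\le C_\varepsilon Z^\varepsilon B$ for every $\varepsilon>0$. Here $Z$ is $\sigma=\sqrt s$ in Sections A and C, $R$ in Sections B and E, and $n$ in Section D. We may and do assume that $Z$ is large. Constants may depend on $a$ in Section D and on the $a_j$ in Section E.

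### A. A Fourier expansion of the coverage error

Put $v_d=\theta_d(1-\theta_d)$, $\sigma_d=\sqrt{n_dv_d}$, $b_d=(1-2\theta_d)/\sigma_d$ and $L=\log\sigma$. With $U_d=(X_d-n_d\theta_d)/\sigma_d$, we have $\ell=\sum_d\kappa_d(U_d)$, where
$$\kappa_d(0)=\kappa_d'(0)=0,\qquad \kappa_d''=2/V_d,\qquad V_d(u)=1+b_du-v_du^2/\sigma_d^2.$$
Consequently,
$$\kappa_d(u)=u^2-\frac{b_d}{3}u^3+\frac{1-3v_d}{6\sigma_d^2}u^4+O\!\left(\frac{|u|^5}{\sigma_d^3}\right).\tag{A.1}$$
For $|u|\le\sigma_d/2$ this is Taylor's formula. On the rest of the domain it follows from $0\le\kappa_d(u)\le2u^2$. Chernoff's bound gives $\Pr\{\kappa_d(U_d)>y\}\le2e^{-y/2}$, and hence
$$\Pr(\ell>x)\le6e^{-x/6}.\tag{A.2}$$

Fix a smooth radial probability density $\varphi$ supported in the unit ball $\mathbb B$, and set $\varphi_\rho(u)=\rho^{-3}\varphi(u/\rho)$. For $m\in\mathbb Z^3$ write $\xi=(\sigma_1m_1,\sigma_2m_2,\sigma_3m_3)$. Define
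$$h_r(\xi)=r|\xi|+\frac{r^2}{6|\xi|^2}\sum_db_d\xi_d^3,\qquad \Phi_r(m)=h_r(\xi)+\sum_dn_d\theta_dm_d,$$
$$D(r)=-\frac{re^{-r^2/2}}{\pi(2\pi)^{3/2}}\sum_{m\ne0}\frac{\widehat\varphi(\rho\xi)}{|\xi|^2}\cos2\pi\Phi_r(m).$$

**Lemma A.1.** *There is an absolute constant $C$ such that, for $\sigma^{-1}\le r\le L$ and $\sigma^{-2}L^4\le\rho\le\sigma^{-3/2}$,*
$$D(r-4\rho)-C\rho L^C\le\Pr(\ell\le r^2)-G(r^2)\le D(r+4\rho)+C\rho L^C.$$

We use a classical consequence of the divergence theorem and stationary phase (Hlawka, 1950; Hörmander, 1990, Section 7.7). Let $B\subset\mathbb R^3$ be a smooth convex body with support function $h$ and Gaussian curvature $\mathcal K>0$. Let $u_\pm$ be its boundary points with outer normals $\pm\xi$. For smooth $g$ and $|\xi|\ge1/2$,
$$\widehat{g1_B}(\xi)=-\frac1{2\pi|\xi|^2}\sum_\pm\frac{g(u_\pm)}{\sqrt{\mathcal K(u_\pm)}}\,e\bigl(\mp h(\pm\xi)\bigr)+O\!\left(\frac{\|g\|_{C^k}}{|\xi|^3}\right).\tag{A.3}$$
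Here $k$ is an absolute integer, and the error is uniform for $B$ in a small $C^k$ neighbourhood of $\mathbb B$.

*Proof of Lemma A.1.* **Geometry.** By (A.1), the convex set $\Omega=\{u:\sum_d\kappa_d(u_d)\le r^2\}$ has radial function $h_r(\omega)+O(r^3/\sigma^2)$, for $|\omega|=1$. Its support function at $\omega$ is the maximum over $\omega'$ of the radial function at $\omega'$ times $1-|\omega-\omega'|^2/2$. On the sphere, $h_r$ has Lipschitz constant $O(r^2/\sigma)$. The support function is therefore also $h_r(\omega)+O(r^3/\sigma^2)$, and this error is at most $\rho$.

On the sphere, $h_r/r-1$ is $O(L/\sigma)$ in each $C^k$ norm. Thus $h_r$ is the support function of a convex body $B_r$, and $B_r/r$ is within $O(L/\sigma)$ of $\mathbb B$ in each such norm. Put $B_\pm=B_{r\pm4\rho}$. Since $\partial_rh_r\ge1/2$ on the sphere,
$$B_-+\rho\mathbb B\subset\Omega,\qquad \Omega+\rho\mathbb B\subset B_+.\tag{A.4}$$

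**Smoothing.** Let $q(u)=\prod_d\{2\pi V_d(u_d)\}^{-1/2}e^{-\kappa_d(u_d)/2}$. At possible values of $U$ with $|u|\le2L$, Stirling's formula gives
$$\Pr(U=u)=(\sigma_1\sigma_2\sigma_3)^{-1}q(u)\{1+O(\sigma^{-2})\}.$$
In this region $|\nabla\log q|\lesssim L$. By (A.4), the functions $q_\pm=(q1_{B_\pm})*\varphi_\rho$ satisfy
$$(1-C\rho L)q_-\le q1_\Omega\le(1+C\rho L)q_+.$$
Sum over the lattice that carries $U$ and apply Poisson's formula. We obtain
$$T_--O(\rho L)\le\Pr(\ell\le r^2)\le T_++O(\rho L),\qquad T_\pm=\sum_{m\in\mathbb Z^3}\widehat{q1_{B_\pm}}(\xi)\,\widehat\varphi(\rho\xi)\,e\Bigl(-\sum_dn_d\theta_dm_d\Bigr).$$

**The term $m=0$.** This equals $\int_\Omega q+O(\rho L^2)$. The substitution $w_d=\operatorname{sgn}(u_d)\sqrt{\kappa_d(u_d)}$ maps $\Omega$ onto $r\mathbb B$. Since $w_d/\sigma_d$ is a smooth function of $(u_d/\sigma_d,\theta_d)$,
$$V_d^{-1/2}\,\frac{du_d}{dw_d}=1+\frac{c_dw_d}{\sigma_d}+O\!\left(\frac{w_d^2}{\sigma_d^2}\right),\qquad c_d=O(1).$$
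The linear terms integrate to zero against the Gaussian density on $r\mathbb B$. Hence $\int_\Omega q=G(r^2)+O(\sigma^{-2})$.

**The terms $m\ne0$.** For $r'=r\pm4\rho$, apply (A.3) to $B_{r'}/r'$ at frequency $r'\xi$ and rescale. On $\partial B_{r'}$,
$$q\,\mathcal K^{-1/2}=(2\pi)^{-3/2}r'e^{-r'^2/2}\{1+O(L^3/\sigma)\}.$$
Pairing $m$ with $-m$, the leading terms add up to $D(r')$. The points $\xi/\sigma$ are 1-separated, so the remaining terms contribute at most a constant times
$$L^C\sum_{m\ne0}|\widehat\varphi(\rho\xi)|\left(|\xi|^{-3}+\sigma^{-1}|\xi|^{-2}\right)\lesssim L^C\left(\sigma^{-3}L+\sigma^{-4}\rho^{-1}\right)\lesssim\rho L^C.\qquad\square$$

### B. An exponential sum estimate

**Lemma B.1.** *Let $d_1,d_2,d_3\ge1$, $c\in\mathbb R$, $1\le M\le R^{13/20}$ and $|\gamma_j|\le(\log R)^3$. Let $y$ range over $(d_1\mathbb Z\times d_2\mathbb Z)\cap[-2M,2M]^2$, and put*
$$\lambda(y)=|y|^2,\qquad \mu(y)=\gamma_1y_1^3+\gamma_2y_2^3,\qquad p(y,z)=\frac{\mu(y)+\gamma_3z^3}{\lambda(y)+z^2}.$$
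*Then, uniformly in all these parameters, and with the maximum taken over intervals,*
$$\sum_y\max_{I\subset[M,2M]}\Bigl|\sum_{z\in I\cap d_3\mathbb Z}e\Bigl(cz+R\sqrt{\lambda(y)+z^2}+p(y,z)\Bigr)\Bigr|\lessapprox M^{5/2}R^{1/6}+M^{9/2}R^{-1}.$$

The scheme of short sums, a mean value and a spacing count is that of Vinogradov's method and of Bombieri and Iwaniec (1986). Treating $|y|^2$ as one variable is standard in the sphere problem (see Chamizo and Iwaniec, 1995). There it runs over integers, whereas here its values need not lie on any lattice.

*Proof.* For $M\le R^{1/3}$, the trivial bound $O(M^3)$ suffices. Otherwise set
$$K=(\log R)^3,\qquad H=M^{1/2}/K,\qquad \delta=M^2/(RH).$$
Then $H\ge1$, $K/R\le\delta=o(1)$ and $KM^2/R\le M/H$.

Cover $[M,2M]$ by $O(M/H)$ blocks $[t,t+H)$, with $t=M,M+H,\ldots$ not exceeding $2M$. Let $Z_t(y)$ be the maximum in the statement, taken instead over intervals $I\subset[t,t+H)$. It suffices to bound $\sum_t\sum_yZ_t(y)$. For $\lambda\in J=[-M^2/2,9M^2]$, define
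$$g_t(\lambda)=\max_{I\subset[t,t+H)}\Bigl|\sum_{z\in I\cap d_3\mathbb Z}e\bigl(cz+R\sqrt{\lambda+z^2}\bigr)\Bigr|.$$

**Step 1: reduction to one parameter.** With $Q=\lambda(y)+t^2$, put
$$\lambda_t(y)=\lambda(y)-\frac{2Q^{3/2}}{Rt}\,\partial_zp(y,t)=\lambda(y)+\frac{4\{\mu(y)+\gamma_3t^3\}Q^{-1/2}-6\gamma_3tQ^{1/2}}{R}.\tag{B.1}$$
Thus $|\lambda_t(y)-\lambda(y)|\lesssim KM^2/R$. For $|\lambda-\lambda_t(y)|\le\delta$, consider the phase difference
$$\psi(z)=R\sqrt{\lambda(y)+z^2}+p(y,z)-R\sqrt{\lambda+z^2}.$$
By Taylor's formula and (B.1),
$$\psi'(t)=\frac{Rt\{\lambda-\lambda(y)\}}{2Q^{3/2}}+\partial_zp(y,t)+O(K^2/R)=O(R\delta/M^2+K^2/R)=O(1/H).$$
Also $\psi''=O(K/M)$ on the block, and $HK/M\le1/H$. So $\psi$ has total variation $O(1)$ there, and partial summation gives
$$Z_t(y)\lesssim g_t(\lambda)\quad\text{whenever }|\lambda-\lambda_t(y)|\le\delta.\tag{B.2}$$

**Step 2: a sixth moment.** Let $J_t=\{\lambda\in J:|\lambda-2t^2|\ge\delta M^2\}$. We claim that
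$$\int_{J_t}g_t(\lambda)^6\,d\lambda\lessapprox M^2H^3.\tag{B.3}$$
The Fourier transform of an interval of at most $H+1$ integers is bounded by $\min(H+1,\|\omega\|^{-1})$, whose integral over $[0,1]$ is $O(\log R)$. By Minkowski's inequality, it is enough to treat the sum over the whole block, with arbitrary unimodular coefficients independent of $\lambda$. Expand the sixth power and set $\lambda=M^2\nu$. It remains to show that
$$\sum_{z_1,\ldots,z_6}|\mathcal I|\lessapprox H^3,\qquad \mathcal I=\int_{J_t/M^2}e(f(\nu))\,d\nu,\qquad f(\nu)=R\sum_{i=1}^6\epsilon_i\sqrt{M^2\nu+z_i^2}.$$
Here $z_i\in[t,t+H)\cap d_3\mathbb Z$ and $(\epsilon_i)=(1,1,1,-1,-1,-1)$.

In this step, write $Q=M^2\nu+t^2\asymp M^2$ and $a=t/\sqrt Q\in[10^{-1/2},2^{1/2}]$. Put
$$S_j=\sum_i\epsilon_i(z_i-t)^j=O(H^j),\qquad T_j=S_j(-\sqrt Q)^{-j}.$$
The Legendre polynomials $P_j$ satisfy $(1-2aw+w^2)^{-1/2}=\sum P_j(a)w^j$ and $(1-2aw+w^2)^{-3/2}=\sum P'_{j+1}(a)w^j$. Therefore
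$$f'=\frac{RM^2}{2Q^{1/2}}\Bigl\{\sum_{j=1}^3P_j(a)T_j+O(H^4/M^4)\Bigr\},\qquad f''=-\frac{RM^4}{4Q^{3/2}}\Bigl\{\sum_{j=1}^3P'_{j+1}(a)T_j+O(H^4/M^4)\Bigr\}.\tag{B.4}$$
Both prefactors have size $RM$. In the same way, $|f'''|\lesssim RM(\sum_{j\le3}|T_j|+H^4/M^4)$.

*Tuples with $S_1\ne0$.* Since $S_1\in d_3\mathbb Z$ and $H^2=o(M)$, the term $j=1$ dominates. Thus $|f'|\asymp R|S_1|$ and $|f''|\lesssim R|S_1|$. Integration by parts gives $|\mathcal I|\lesssim1/(R|S_1|)$. Each value of $S_1$ arises from $O(H^5)$ tuples, so these tuples contribute $O(H^5R^{-1}\log R)\lessapprox H^3$.

*Tuples with $S_1=0$.* Write $z_i=d_3k_i$. Then $S_2=d_3^2A$, where $A=\sum\epsilon_ik_i^2$ is an integer of size $O(H^2)$.

Each $A$ arises from $\lessapprox H^3$ tuples, by the following classical argument. Fixing $k_4,k_5,k_6$ determines the sum and the sum of squares of $k_1,k_2,k_3$. It therefore determines the integer $X^2+XY+Y^2=O(H^2)$, where $X=k_1-k_2$ and $Y=k_2-k_3$. The divisor bound leaves $\lessapprox1$ choices of $(X,Y)$.

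It now suffices to find bounds for $|\mathcal I|$ whose sum over $A$ is $\lessapprox1$. For $A=0$, use $|\mathcal I|\lesssim1$. For $A\ne0$, put
$$\Theta=R\left(|S_2|/M+|S_3|/M^2\right)\ge R|A|/M\ge1.$$
The remainders in (B.4) contribute $o(\Theta)$, because $H^4=o(M^2)$. Moreover,
$$P_2(a)P_4'(a)-P_3(a)P_3'(a)=\tfrac12a(15a^4-10a^2+3)\gtrsim1.$$
Hence $|f'|+|f''|\gtrsim\Theta$ and $|f''|+|f'''|\lesssim\Theta$ throughout $J/M^2$. This interval thus splits into $O(1)$ pieces, on each of which either $|f'|\gtrsim\Theta$ or $|f''|\gtrsim\Theta$. On the former we integrate by parts. On the latter we use van der Corput's lemma, which says that $|f''|\gtrsim\Theta$ on an interval implies $|\int e(f)|\lesssim\Theta^{-1/2}$ (Stein, 1993, Chapter VIII). We obtain
$$|\mathcal I|\lesssim\{M/(R|A|)\}^{1/2}.$$
For a large constant $C$, the sum of this bound over $1\le|A|\le CH/\delta$ is
$$\lesssim\{MH/(R\delta)\}^{1/2}=(H^2/M)^{1/2}\le1.$$

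Finally, let $|A|>CH/\delta$ and put $\nu_0=2t^2/M^2$. On $J_t/M^2$,
$$|P_2(a)|=\frac{|2t^2-M^2\nu|}{2Q}\asymp|\nu-\nu_0|\ge\delta.$$
Since $|S_3|/M+H^4/M^2\lesssim H$, the term $j=2$ dominates $f'$. Thus $|f'|\gtrsim R|S_2||\nu-\nu_0|/M$ and $|f''|\lesssim R|S_2|/M$. Integration by parts gives
$$|\mathcal I|\lesssim\frac{M}{R|S_2|\delta}\le\frac1{|A|}.$$
The sum over $A$ is $O(\log R)$, which proves (B.3).

**Step 3: spacing.** Let $E_t$ be the number of pairs $(y,y')$ with $|\lambda_t(y)-\lambda_t(y')|\le2\delta$. We claim that
$$\sum_tE_t\lessapprox M^3/H.\tag{B.5}$$
Write $\tau=\lambda(y)-\lambda(y')=d_1^2A_1+d_2^2A_2$, where each $A_j$ is a difference of two squares of integers of size $O(M)$. If $\tau$ lies in a given unit interval, either $A_j$ determines the other up to $O(1)$ choices. A nonzero $A_j$ has $\lessapprox1$ representations as such a difference, and zero has $O(M)$. Hence $\lessapprox M^2$ pairs have $\tau$ in any given unit interval.

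If a pair is counted by $E_t$, then $|\tau|\lesssim KM^2/R\le M/H$. By (B.1),
$$\lambda_t(y)-\lambda_t(y')=\tau+\frac{\zeta}{\sqrt{\lambda(y)+t^2}}+O(K|\tau|/R),\qquad \zeta=\frac{4\{\mu(y)-\mu(y')\}}R.$$
The error is $o(1)$, so $|\tau+\zeta\{\lambda(y)+t^2\}^{-1/2}|\le1$. Neither $\tau$ nor $\zeta$ depends on $t$. For $|\tau|\ge2$, this inequality confines $t$ to an interval of length $O(M/|\tau|)$. Since $|\tau|\lesssim M/H$, each pair is counted for $O(M/\{H(1+|\tau|)\})$ blocks. Summing over unit intervals of $\tau$ proves (B.5).

**Step 4: conclusion.** Call $(t,y)$ exceptional if $|\lambda_t(y)-2t^2|\le2\delta M^2$. For given $t$, such $y$ lie in an annulus of radius $\asymp M$ and width $O(\delta M)$, so there are $O(\delta M^2+M)$ of them. Using $Z_t(y)\le H+1$, their total contribution is
$$O(\delta M^3+M^2)\lessapprox M^{9/2}R^{-1}+M^2.$$

For the other pairs, the interval of $\lambda$ in (B.2) lies in $J_t$. Let $N_t(\lambda)=\#\{y:|\lambda-\lambda_t(y)|\le\delta\}$. Then $\int N_t\lesssim\delta M^2$ and $\int N_t^2\le2\delta E_t$. Average (B.2) over $\lambda$, and use Hölder's inequality and (B.3). Up to a constant, block $t$ contributes at most
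$$\frac1\delta\int_{J_t}N_tg_t\le\frac1\delta\Bigl(\int N_t\Bigr)^{2/3}\Bigl(\int N_t^2\Bigr)^{1/6}\Bigl(\int_{J_t}g_t^6\Bigr)^{1/6}\lessapprox\delta^{-1/6}M^{5/3}H^{1/2}E_t^{1/6}.$$
By (B.5) and Hölder's inequality, $\sum_tE_t^{1/6}\lessapprox M^{4/3}/H$. The total is therefore
$$\lessapprox\delta^{-1/6}M^3H^{-1/2}=M^{8/3}R^{1/6}H^{-1/3}\lessapprox M^{5/2}R^{1/6}.\qquad\square$$

### C. Proof of Theorem 2.1

**Upper bound.** Both $G(\sigma^{-2})$ and $1-G(L^2)$ are $O(\sigma^{-3})$. By monotonicity of distribution functions, we need only consider $x=r^2$ with $\sigma^{-1}\le r\le L$. Apply Lemma A.1 with $\rho=\sigma^{-14/9}$. It remains to prove $|D(r)|\lessapprox\sigma^{-14/9}$ for $0<r\le2L$.

Write $\xi=\sigma z$. Then $z\in d_1\mathbb Z\times d_2\mathbb Z\times d_3\mathbb Z$, with $d_j=\sigma_j/\sigma\ge1$. Fix $0<\eta\le1/100$. The rapid decay of $\widehat\varphi$ lets us discard all terms with $\max_j|z_j|>\sigma^{5/9+\eta}$, at a cost $O_\eta(\sigma^{-2})$. If $r\le\sigma^{-1/9}$, the other terms contribute
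$$O(r\sigma^{-2}\sigma^{5/9+\eta})=O(\sigma^{-14/9+\eta}).$$

Otherwise put $R=r\sigma\ge\sigma^{8/9}$, so that $\sigma^{5/9+\eta}\le R^{13/20}$. The phase $\Phi_r$ is a linear function of $z$ plus
$$R|z|+|z|^{-2}\sum_j\gamma_jz_j^3,\qquad \gamma_j=r^2\sigma b_j/6,\qquad |\gamma_j|\le L^2\le(\log R)^3.$$
Split the sum according to the coordinate of largest modulus, its sign and its dyadic range $[M,2M)$, breaking ties by index. After permuting and reflecting coordinates, this coordinate is $z_3>0$. For fixed $(z_1,z_2)$ it runs over an interval, on which $|z|^{-2}\widehat\varphi(\rho\sigma z)$ has supremum and variation $O(M^{-2})$.

By partial summation and Lemma B.1, each of the $O(L)$ parts contributes
$$\lessapprox r\sigma^{-2}\left(M^{1/2}R^{1/6}+M^{5/2}R^{-1}\right)\lessapprox\sigma^{-14/9+\eta/2}+\sigma^{-29/18+5\eta/2}.$$
Since $29/18>14/9$ and $\eta$ is arbitrary, $\Delta\lessapprox\sigma^{-14/9}=s^{-7/9}$.

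**Lower bound.** The binomial moments satisfy $EU_d^2=1$, $EU_d^3=b_d$, $EU_d^4=3+O(\sigma_d^{-2})$ and $E|U_d|^5=O(1)$. So (A.1) gives the familiar Bartlett expansion (Williams, 1976), here uniformly:
$$E\ell-3=\sum_d\left\{\frac{1-v_d}{6\sigma_d^2}+O(\sigma_d^{-3})\right\}\ge\frac1{10s}.\tag{C.1}$$
On the other hand, splitting the integral at $x=12\log s$ and using (A.2),
$$E\ell-3=\int_0^\infty\{G(x)-\Pr(\ell\le x)\}\,dx\le12\Delta\log s+36s^{-2}.\tag{C.2}$$
The lower bound follows from (C.1) and (C.2). $\square$

### D. Proof of Theorem 2.2

Let $\mathcal A$ be the event that $|n_d-n\pi_d|\le\sqrt n\log n$ for all $d$. By Hoeffding's inequality, its complement has probability $O(n^{-10})$. On $\mathcal A$ we have $\sigma_d\asymp\sqrt n$.

**Lower bound.** Averaging (C.1) over $\mathcal A$ and using $\ell\ge0$ gives $E\ell-3\gtrsim1/n$. Inequality (A.2) holds for all class sizes. Thus (C.2) holds with $n$ and $\overline\Delta_n$ in place of $s$ and $\Delta$, and the lower bound follows.

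**Upper bound.** By monotonicity, we may restrict attention to $n^{-1/3}\le r\le(\log n)/3$. On $\mathcal A$, apply Lemma A.1 conditionally on the class sizes, with the nonrandom choice $\rho=(\log n)^5/n$. It suffices to show that
$$|E\{D(r)1_{\mathcal A}\}|\lessapprox n^{-1}\qquad(0<r\le\log n).$$
As before, we discard the terms with $\max_d|m_d|>n^{1/2+\eta}$. Since $\eta$ is arbitrary, factors $n^{O(\eta)}$ will be absorbed in $\lessapprox$. By symmetry, it is enough to treat the terms with $|m_2|=\max_d|m_d|\in[M,2M)$.

Condition on a value of $n_2$ compatible with $\mathcal A$. Then $k=n_1$ is binomial with variance $\asymp n$, and $n_3=n-n_2-k$. The event $\mathcal A$ restricts $k$ to an interval of length $O(\sqrt n\log n)$. Choose $k_0$ in this interval.

The function $W(k)=|\xi|^2=\sum_dn_dv_dm_d^2\asymp nM^2$ is affine, with slope $w=v_1m_1^2-v_3m_3^2$. The phase is
$$\Phi(k)=\sum_dn_d\theta_dm_d+r\sqrt{W(k)}+\frac{r^2}{6W(k)}\sum_d(1-2\theta_d)n_dv_dm_d^3.$$
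Differentiation shows that, on the interval,
$$|\Phi'(k)-\beta_m|\lessapprox M/n,\qquad \beta_m=\theta_1m_1-\theta_3m_3+\frac{rw}{2\sqrt{W(k_0)}}.$$
Hence $\Phi(k)-\beta_mk$ has variation $\lessapprox1$. The binomial probabilities have supremum and variation $O(n^{-1/2})$. The weight $|\xi|^{-2}\widehat\varphi(\rho\xi)$ has supremum and variation $O(n^{-1}M^{-2})$. Partial summation against $e(\beta_mk)$ shows that the conditional expectation of the $m$th term has modulus
$$\lessapprox\frac r{nM^2}\min\left(1,\frac1{\sqrt n\,\|\beta_m\|}\right).\tag{D.1}$$

Fix $m_1$, $m_3$ and the sign of $m_2$. If $w\ne0$, then $\beta_m$ is monotone in $m_2$. Its increments have size $\asymp r|w|/(\sqrt nM^2)$, and its range has length $O(rM/\sqrt n)\lessapprox1$. Grouping its values by the nearest integer gives
$$\sum_{m_2}\min\left(1,\frac1{\sqrt n\,\|\beta_m\|}\right)\lessapprox\min\left(M,\,1+\frac{M^2}{r|w|}\right).\tag{D.2}$$
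For $w=0$, the right side is read as $M$.

For fixed $m_3$, all but $O(1)$ values of $m_1$ satisfy $j:=\bigl|\sqrt{v_1}|m_1|-\sqrt{v_3}|m_3|\bigr|\ge1$, and then $|w|\gtrsim j(1+|m_3|)$. Each unit interval contains $j$ for $O(1)$ values of $m_1$. Summing (D.2) over $m_1$ and $m_3$ therefore gives $\lessapprox M^2(1+1/r)$.

By (D.1), this dyadic range contributes $\lessapprox(r+1)/n\lessapprox1/n$, uniformly in $n_2$. There are $O(\log n)$ such ranges, which completes the proof. $\square$

### E. Proof of Corollary 4.1

After rescaling $R$, we may assume that all $a_j\ge1$. Put $\rho=R^{-5/9}$ and $u_j=(k_j-c_j)/a_j$. The indicator of $R\mathbb B$ lies between the two functions $1_{R'\mathbb B}*\varphi_\rho$, with $R'=R\pm\rho$. Apply Poisson's formula to each.

The zero frequency gives the stated volume with error $O(R^2\rho)=O(R^{13/9})$. At the other frequencies $z\in a_1\mathbb Z\times a_2\mathbb Z\times a_3\mathbb Z$,
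$$\widehat{1_{R'\mathbb B}}(z)=-\frac{R'\cos(2\pi R'|z|)}{\pi|z|^2}+O(|z|^{-3}).$$
The error terms sum to $O(\log R)$. Decompose the main terms as in Section C, with $M\le R^{5/9+\eta}$, and apply Lemma B.1 with all $\gamma_j=0$. Each part contributes
$$\lessapprox R^{7/6}M^{1/2}+M^{5/2}\lesssim R^{13/9+3\eta}.$$
Since $\eta$ is arbitrary, the corollary follows. $\square$
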